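# Sharp Statistical Query Rates for $\ell^1$-Bounded Generalized Hoeffding Expansions on Polynomial and Spline Bases

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each iteration of $\mathbb L_2$-boosting on the generalized Hoeffding decomposition scans about $p^d$ functions, where $p$ is the number of inputs and $d$ the interaction order. We determine the accuracy that remains attainable without this scan. The regression function has an $\ell^1$-bounded expansion of fixed order $d$, built on a fixed basis of polynomials or continuous splines of degree $m$, and the noise is independent of the inputs. The inputs are either well-conditioned Gaussian or bounded and weakly dependent, with known conditional laws. For every $d$, we give a greedy procedure that computes a number of statistics linear in $p$ and has squared error $O\big((\log(np)/n)^{1/(2m+2)}\big)$. This exponent is exact in the statistical query model. With tolerance $\tau$, our procedure has squared error $O(\tau^{1/(m+1)})$, against $O(\tau)$ for exhaustive search. If $d$ is large compared with $A$, and $p\ge\tau^{-2}$ is large, no procedure making $p^A$ queries improves on our bound by more than a constant, even for independent inputs.

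*Key words and phrases:* Computational lower bound, dependent variables, generalized ANOVA decomposition, greedy algorithm, sensitivity analysis, statistical queries.

## 1. Introduction

The functional ANOVA decomposition writes a model as a sum of main effects and interactions. For dependent inputs, the summands are identified by hierarchical orthogonality constraints (Stone (1994), Hooker (2007), Chastaing et al. (2012)). Its structure and estimation remain active subjects, see Ferrere et al. (2026a, 2026b).

Champion et al. (2013) estimate this expansion in high dimension by running $\mathbb L_2$-boosting on a hierarchically orthogonal dictionary. They prove consistency for $d=2$ when the coefficients are bounded in $\ell^1$. Their motivation is a limited computational budget, and they observe that the method extends to higher orders. However, the dictionary has $\sum_{k\le d}\binom pkL^k$ elements, where $L$ is the size of the univariate basis, and every iteration visits all of them. The Lasso and the orthogonal greedy algorithm, which reach the squared error $(\log p/n)^{1/2}$ on $\ell^1$ balls (Greenshtein and Ritov (2004), Barron et al. (2008)), have the same drawback.

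This raises the following question: under the same $\ell^1$ assumption, how accurate can a procedure be if the exponent of $p$ in its cost may not grow with $d$?

The closest earlier work is that of Andoni et al. (2014). For exactly sparse polynomials of independent uniform or Gaussian inputs, they avoid the scan by correlating the *squared* response with orthogonal polynomials. We borrow this idea. Andoni et al. (2019) treat a single monomial of correlated Gaussian inputs, Chen and Meka (2020) treat polynomials of boundedly many Gaussian directions, and Tyagi and Vybiral (2019) choose the design points. On the negative side, Joshi et al. (2024) characterize the statistical query complexity of a fixed function of boundedly many independent inputs. Oko et al. (2024) obtain lower bounds for sums of ridge functions by matching moments. None of these results gives a rate over an $\ell^1$ ball, where arbitrarily many small terms may interfere with the large ones.

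We answer the question in the statistical query model of Kearns (1998), for polynomial and spline bases of degree $m$. With tolerance $\tau$, the optimal squared error is of order $\tau^{1/(m+1)}$. The upper bound holds at every fixed order, for Gaussian or weakly dependent inputs with known conditional laws. It also yields an estimator from $n$ observations, with $\tau\approx n^{-1/2}$. The lower bound holds at large orders when $p\ge\tau^{-2}$, already for independent inputs. It rests on models whose terms mask one another. Thus the degree of the basis, which only enters the constants of exhaustive methods, determines the exponent of fast ones.

Section 2 describes the model and the procedure. Section 3 states the assumptions and the two main results. Section 4 applies them to the usual bases, and Section 5 concludes. The proofs are in the Appendix.

## 2. Estimation of the generalized Hoeffding expansion

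### 2.1 Notation

We consider
$$Y=f(\mathbf X)+\varepsilon,\qquad \mathbf X=(X_1,\dots,X_p)\sim P_{\mathbf X},\quad p\ge2 .$$
The norm of $L^q(P_{\mathbf X})$ is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$. For $u\subseteq[1:p]$, $\mathbf X_{-u}$ collects the inputs outside $u$.

Let $\mu$ be a reference law on $\mathbb R$ and $\mu^u$ its product over $u$. We write $\|\cdot\|_\mu$ for the associated $L^2$ norms. Let $\psi_0=1,\psi_1,\dots,\psi_L$ be orthonormal in $L^2(\mu)$, with span $\mathcal V$. The span of the products $\psi_l\psi_{l'}$ is $\mathcal V^{(2)}$.

For $\alpha\in[0:L]^p$, put $\psi_\alpha(\mathbf x)=\prod_i\psi_{\alpha_i}(x_i)$, and let $|\alpha|$ be the size of the support of $\alpha$. The models of order $d$ form the space
$$\mathcal F_d=\mathrm{Span}\{\psi_\alpha:|\alpha|\le d\},\qquad \Big\|\sum c_\alpha\psi_\alpha\Big\|_{\ell^1}:=\sum|c_\alpha| .$$
We write $\gamma\preceq\alpha$ when $\gamma$ is obtained by setting some entries of $\alpha$ to zero. For $g\in\mathcal F_d$, define
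$$\partial_\alpha g=\int\psi_\alpha\, g\,d\mu^{\mathrm{supp}\,\alpha},\qquad \theta_\alpha(g)=\mathbb E[\partial_\alpha g(\mathbf X)],\qquad e_g(u)=\sum_{\mathrm{supp}\,\alpha=u}\|\partial_\alpha g\|^2 .$$
Thus $\partial_\gamma\psi_\alpha$ equals $\psi_{\alpha-\gamma}$ if $\gamma\preceq\alpha$, and vanishes otherwise. The quantity $e_g(u)$ measures the terms of $g$ that involve all the inputs of $u$, and $e_g(\emptyset)=\|g\|^2$.

### 2.2 The generalized Hoeffding decomposition

Let $\phi_\alpha$ be $\psi_\alpha$ minus its projection, in $L^2(P_{\mathbf X})$, on the span of the $\psi_\gamma$ with $\mathrm{supp}\,\gamma\subsetneq\mathrm{supp}\,\alpha$. This is the hierarchically orthogonal dictionary of Champion et al. (2013), and their model is
$$f=\sum_{|\alpha|\le d}\beta^0_\alpha\,\phi_\alpha .\tag{2.1}$$

For computations we use a third basis $(\chi_\alpha)$ of $\mathcal F_d$, defined recursively by
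$$\psi_\alpha=\sum_{\gamma\preceq\alpha}\mathbb E[\psi_{\alpha-\gamma}(\mathbf X)]\,\chi_\gamma .\tag{2.2}$$
By linearity, $g=\sum_\alpha\theta_\alpha(g)\chi_\alpha$ for all $g\in\mathcal F_d$.

### 2.3 Practical determination of the expansion

**Step 1: Decoupling and amplification.** For $|u|\le d$ and $q\in(\mathcal V^{(2)})^{\otimes u}$, we use a weight $W_{u,q}(\mathbf X)$ such that
$$\mathbb E\big[W_{u,q}\,g(\mathbf X_u)\mid\mathbf X_{-u}\big]=\int q\,g\,d\mu^u\qquad\text{for all }g\in(\mathcal V^{(2)})^{\otimes u}.\tag{2.3}$$
In particular $\theta_\alpha(f)=\mathbb E[Y\,W_{u,\psi_\alpha}]$ for $u=\mathrm{supp}\,\alpha$.

For $K\ge1$, we also use a signed density $q_K\in\mathcal V^{(2)}$ that imitates a dilation of one input by $\sqrt K$:
$$\int q_K\,d\mu=1,\qquad \int q_K\,g^2d\mu\ge K\,\mathrm{Var}_\mu(g)\ \ (g\in\mathcal V),\qquad\|q_K\|_\mu\le CK^m .\tag{2.4}$$
Explicit formulas for both objects are given in Paragraph 6.2.

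**Step 2: Greedy selection.** An *allocation* of a budget $M$ on $u$ is a family $\mathbf K=(K_i)_{i\in u}$ with values in $\{1,2,4,\dots\}$ and product $M$. With $q_{\mathbf K}=\bigotimes_{i\in u}q_{K_i}$ and a current fit $\hat f$, put
$$R(u,\mathbf K)=\mathbb E\big[(Y-\hat f(\mathbf X))^2\,(W_{u,q_{\mathbf K}}-1)\big].$$
A set $u$ is explored further only if this statistic is large for *every* allocation. Below, hats denote estimated expectations.

> **Algorithm 1: Greedy search on amplified residuals**
>
> **Input:** a tolerance $\tau$ and constants $A_1,A_2,c_0$, with $A_2$ a power of two.
>
> *Initialization:* $\hat f=0$ and $\mathcal A=\emptyset$.
>
> **For** $\eta=1,\frac12,\frac14,\dots$, as long as $\tau_\eta:=c_0\eta^{m+1}\ge\tau$:
>
> 1. *Search.* Put $M=A_2/\eta$ and $\mathcal U_0=\{\emptyset\}$. For $k=1,\dots,d$, examine the sets $u=v\cup\{i\}$ with $v\in\mathcal U_{k-1}$ and $i$ larger than all elements of $v$. Put $u$ in $\mathcal U_k$ if $\hat R(u,\mathbf K)\ge A_1\eta$ for all allocations $\mathbf K$ of $M$ on $u$.
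> 2. *Selection.* Estimate $\theta_\alpha(f)$ for all $\alpha\in\mathcal A$ and all $\alpha$ whose support belongs to some $\mathcal U_k$. The new set $\mathcal A$ consists of those with $|\hat\theta_\alpha|\ge\eta/2$.
> 3. *Update.* For $\alpha\in\mathcal A$, compute $\hat\chi_\alpha$ from (2.2) with estimated moments. Put $\hat f=\sum_{\alpha\in\mathcal A}\hat\theta_\alpha\hat\chi_\alpha$.
>
> **Output:** $\hat f$.

**Remark 1.** The search follows the pattern of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993), who evaluate quantities like $e_f(u)$ from chosen inputs. Conditional second moments do not determine $e_f(u)$. For independent standardized inputs, $x_1^2x_3+x_2^2x_4$ and $(x_1^2-x_2^2)x_3+\sqrt2\,x_1x_2x_4$ have the same second moment given $(x_1,x_2)$, yet only the second contains an interaction between these two inputs. False alarms therefore occur, and the difficulty is to bound their number.

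## 3. Optimal rate of the estimator

### 3.1 Assumptions

**Basis and Input Assumption $(\mathbf H_{b})$.** For some $m\ge1$ and $\kappa\ge1$, one of the following holds.

- *Bounded case.* The law $\mu$ is uniform on $[-1,1]$. The space $\mathcal V$ consists of continuous piecewise polynomials of degree at most $m$ with finitely many knots, and contains all polynomials of degree at most $m$. The law $P_{\mathbf X}$ has a positive density on $[-1,1]^p$. The conditional density of each $X_i$ given $\mathbf X_{-i}$, with respect to $\mu$, is at least $1/\kappa$, and
$$\mathrm{Var}(g)\le\kappa\sum_i\mathbb E\,\mathrm{Var}(g\mid\mathbf X_{-i})\qquad\text{for all }g\in\mathcal F_d.\tag{3.1}$$
- *Gaussian case.* The law $\mu$ is $N(0,1)$, and $\mathcal V$ is the space of polynomials of degree at most $m$. Moreover $P_{\mathbf X}=N(0,\Sigma)$, with the spectrum of $\Sigma$ in $[1/\kappa,\kappa]$.

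The Efron–Stein inequality (3.1) holds when the joint density with respect to the product of the laws $\mu$ is bounded above and below. It also holds under Dobrushin's uniqueness condition (Wu (2006)).

**Noise Assumption $(\mathbf H_\varepsilon)$.** The noise is centered and independent of $\mathbf X$, and $\mathbb E\varepsilon^4\le\sigma^4$.

**Sparsity Assumption $(\mathbf H_s)$.** The expansion (2.1) holds with $\sum_\alpha|\beta_\alpha^0|\le B$.

There is no hierarchy assumption, no bound on the number of terms, and no lower bound on their size.

**Model of computation.** A *query* is a measurable function $\xi$ such that $|\xi(\mathbf x,y)|\le(1+y^2)g(\mathbf x)$ for some $g$ with $\|g\|\le1$. A *$\tau$-oracle* answers it by any number within $\tau$ of $\mathbb E\,\xi(\mathbf X,Y)$. A procedure may be randomized, may choose its queries adaptively, and has unlimited computing power. Every function with values in $[-1,1]$ is a query, so our lower bound also holds in the usual model of Kearns (1998).

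### 3.2 Main results

**Theorem 1 (Upper bound).** *Assume $(\mathbf H_b)$, $(\mathbf H_\varepsilon)$ and $(\mathbf H_s)$, and that the weights (2.3) can be evaluated. There are constants $A_1,A_2,c_0,C$, depending only on $d,\kappa,B,\sigma$ and the univariate basis, with the following properties.*

*(i) For every $\tau\in(0,1]$ and every $\tau$-oracle, Algorithm 1 makes at most $Cp/\tau$ queries, and*
$$\|\hat f-f\|^2\le C\,\tau^{1/(m+1)} .$$

*(ii) For $\delta\in(0,1)$, the algorithm can be run on $n$ i.i.d. observations so that, with probability at least $1-\delta$, it uses at most $Cpn^{3/2}$ arithmetic operations and weight evaluations, and*
$$\|\hat f-f\|^2\le C\Big(\frac{\log(np/\delta)}{n}\Big)^{1/(2m+2)} .$$

*These bounds remain valid with approximate weights, built independently of the sample, such that $\|\hat W_{u,q}-W_{u,q}\|_4\le\tau\|q\|_\mu$. In (ii), this condition is understood with $\tau=n^{-1/2}$.*

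**Theorem 2 (Matching lower bound).** *For every $m\ge1$ there is an integer $D_m$ with the following property. Let $(\mu,\mathcal V)$ be as in either case of $(\mathbf H_b)$, let the inputs be independent with law $\mu$, and let $\varepsilon\sim N(0,1)$. Let $B>0$, let $A\ge1$ be an integer, and let $d\ge(2A+4)D_m$.*

*Then there are $c>0$ and $p_0$ such that the following holds for all $\tau\in(0,1]$ and $p\ge\max(p_0,\tau^{-2})$. For every procedure making at most $p^A$ queries, there are an $f$ satisfying $(\mathbf H_s)$ and a $\tau$-oracle for which*
$$\|\hat f-f\|^2\ge c\,\tau^{1/(m+1)}\quad\text{with probability at least }1/2 .$$

**Remark 2.** With $O(p^{2d})$ queries, one can estimate all the $\mathbb E[Y\psi_\alpha]$ and $\mathbb E[\psi_\alpha\psi_\gamma]$. Minimizing the estimated risk over an $\ell^1$ ball then gives the squared error $O(\tau)$. The obstruction in Theorem 2 is therefore computational.

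*Sketch of the proofs.* Once the coefficients above $2\eta$ have been fitted, the residual has squared norm $O(\eta)$. A missing term of size $\eta$ stands out when its square is amplified by $M\asymp1/\eta$. By (2.4), this requires $\tau M^m\lesssim\eta$, that is $\eta\gtrsim\tau^{1/(m+1)}$. A counting lemma shows that only $O(M^m)$ sets pass the test for all allocations.

For the lower bound, we start from about $s$ disjoint products of inputs with coefficients of order $1/s$. Each input affects the conditional variance of $Y$ at order $s^{-2}$. We add corrections through which each product slightly rescales and reshapes the sum of the others. They keep the $\ell^1$ norm bounded and the degree in each input at most $m$. They reduce the effect of any few inputs on the law of $Y$ to $O(s^{-m-1})$.

## 4. Applications

**Polynomials and splines.** The table gives the exponent $\rho$ in the squared error $n^{-\rho}$, up to logarithms, under the correspondence $\tau=n^{-1/2}$. The degrees 5 and 8 are those used in the experiments of Champion et al. (2013).

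| Basis | Exhaustive search | Optimal with $p^{A}$ queries, $d$ large |
|---|---|---|
| Linear splines | $1/2$ | $1/4$ |
| Cubic splines | $1/2$ | $1/8$ |
| Legendre or Hermite, degree 5 | $1/2$ | $1/12$ |
| Legendre, degree 8 | $1/2$ | $1/18$ |

Adding knots only affects the constants, whereas raising the degree lowers the exponent.

**The Fourier basis.** This basis lies outside $(\mathbf H_b)$, and the classical parity argument (Kearns (1998)) applies to it. Take independent uniform inputs, Gaussian noise and $f=c\cos(\pi\sum_{i\in u}x_i)$ with $|u|=d$. The corresponding likelihoods differ from a common one by pairwise orthogonal functions. Each query therefore rules out only $O(\tau^{-2})$ of the $\binom pd$ candidates. For $d>A+1$ and $p\ge\tau^{-2}$, no procedure with $p^A$ queries is uniformly consistent.

**Unknown Gaussian covariance.** The sample covariance of $C(p+\log(1/\delta))\tau^{-2}$ extra draws of $\mathbf X$ is within $c\tau$ of $\Sigma$ in operator norm, with probability $1-\delta$ (Vershynin (2018), Section 4.7). Conditional covariances and regression coefficients are Lipschitz functions of a well-conditioned $\Sigma$. Plugging their estimates into (6.1) thus gives weights with the accuracy required by Theorem 1. This needs no extra evaluation of the model, and its cost is a polynomial in $(p,n)$ whose degree does not depend on $d$.

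**Sensitivity indices.** The square roots of $\mathrm{Var}\,\mathbb E[f\mid\mathbf X_u]$ and $\mathbb E\,\mathrm{Var}(f\mid\mathbf X_{-u})$ are 1-Lipschitz in $f$. Theorem 1 therefore controls the unnormalized closed and total Sobol indices of $\hat f$, for all $u$ simultaneously.

## 5. Conclusions and Perspectives

For polynomial and spline bases, the scan of the dictionary can be avoided at every fixed order, and the resulting loss of accuracy is known exactly in the statistical query model. The lower bound concerns this model only, and we have not tracked the dependence of the constants on $d$ and $L$. As in Champion et al. (2013), the loss is $\|\hat f-f\|$; we do not bound the error on each hierarchical component separately. The optimal rate for input laws whose conditionals cannot be estimated is also left open.

## 6. Appendix

### 6.1 Notation and reminder

The letters $c,C$ denote positive constants that do not depend on $p,n,\tau,\eta$ or $s$. We use four standard facts.

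- A polynomial $g$ of degree at most $D$ in a Gaussian vector satisfies $\|g\|_q\le(q-1)^{D/2}\|g\|$ for $q\ge2$ (hypercontractivity).
- Under $N(0,\Sigma)$, $\mathrm{Var}(g)\le\lambda_{\max}(\Sigma)\,\mathbb E|\nabla g|^2$ (Poincaré inequality).
- A sum of $s$ i.i.d. centered variables with finite moments of all orders has $L^q$ norm $O(\sqrt s)$ for every finite $q$.
- From $N$ i.i.d. copies of a variable with variance $v$, the median of $\lceil8\log(1/\delta)\rceil$ block means is within $C\sqrt{v\log(1/\delta)/N}$ of the expectation with probability $1-\delta$, for $\delta\le1/2$ and $N\ge C\log(1/\delta)$ (Lugosi and Mendelson (2019), Theorem 2).

### 6.2 Weights and amplifiers

In the bounded case, let $\pi_u$ be the conditional density of $\mathbf X_u$ given $\mathbf X_{-u}$ with respect to $\mu^u$, and put $W_{u,q}=q/\pi_u$. By the chain rule, $\pi_u$ is a product of $|u|$ averages of single-input conditional densities. Hence $\pi_u\ge\kappa^{-|u|}$ and $|W_{u,q}|\le C\|q\|_\mu$.

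In the Gaussian case, let $N(\bar{\mathbf x},\Gamma)$ be the conditional law of $\mathbf X_u$. Let $(H_j)$ be the orthonormal Hermite polynomials on $\mathbb R^u$ of total degree at most $2m|u|$. Put
$$W_{u,q}=\sum_jH_j\big(\Gamma^{-1/2}(\mathbf X_u-\bar{\mathbf x})\big)\int q(\mathbf x)\,H_j\big(\Gamma^{-1/2}(\mathbf x-\bar{\mathbf x})\big)\,d\mu^u(\mathbf x).\tag{6.1}$$
Expanding $g$ on these polynomials gives (2.3). The spectrum of $\Gamma$ lies in $[1/\kappa,\kappa]$. So $W_{u,q}$ is a polynomial of bounded degree in $(\mathbf X_u,\bar{\mathbf x})$ with coefficients $O(\|q\|_\mu)$.

In both cases,
$$\|W_{u,q}\|_4\le C\|q\|_\mu,\qquad \|g\|_8\le C\|g\|_{\ell^1}\quad(g\in\mathcal F_d).\tag{6.2}$$

**Lemma 1.** *Let $g\in\mathcal F_d$.*

*(i) If $\mathrm{supp}\,\alpha\subseteq u$ and $|u|\le d$, then $\|\int\psi_\alpha g\,d\mu^u\|\le C\|g\|$.*

*(ii) $\sum_we_g(w)\le C\sum_\alpha\theta_\alpha(g)^2$.*

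*(iii) The $\ell^1$ norms of the coefficients of $g$ on $(\psi_\alpha)$, $(\phi_\alpha)$ and $(\chi_\alpha)$ are equivalent up to a factor $C$.*

*Proof.* (i) The integral equals $\mathbb E[W_{u,\psi_\alpha}g\mid\mathbf X_{-u}]$. Multiplication by the weight increases $\|g\|$ by at most a constant factor. This follows from boundedness in the first case, and from Hölder's inequality and hypercontractivity in the second.

(ii) Write $g=g_{i,0}+\sum_{l\ge1}\psi_l(x_i)g_{i,l}$, where the $g_{i,l}$ do not depend on $x_i$. In the bounded case, $\mathbb E\,\mathrm{Var}(g\mid\mathbf X_{-i})\le\|g-g_{i,0}\|^2\le C\sum_{l\ge1}\|g_{i,l}\|^2$. In the Gaussian case, hypercontractivity gives the same bound for $\|\partial g/\partial x_i\|^2$. By (3.1) or the Poincaré inequality,
$$\|g\|^2\le(\mathbb Eg)^2+C\sum_{|\gamma|=1}\|\partial_\gamma g\|^2 .$$
Apply this to each $\partial_\alpha g$. The sums $E_k=\sum_{|\alpha|=k}\|\partial_\alpha g\|^2$ then satisfy $E_k\le\sum_{|\alpha|=k}\theta_\alpha(g)^2+C(k+1)E_{k+1}$. Since $E_{d+1}=0$, the claim follows.

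(iii) For each $u$, the three families restricted to $\mathrm{supp}\,\alpha\subseteq u$ are bases of $\mathcal V^{\otimes u}$. They are related by unitriangular matrices of bounded size. The entries in (2.2) are bounded by (6.2). The $\psi$-coefficients of $\phi_\alpha$ are bounded by (i), since $\|\phi_\alpha\|\le\|\psi_\alpha\|\le C$. The inverse matrices are then bounded too. So each element of one basis has bounded $\ell^1$ norm in the other two. $\square$

**Lemma 2.** *There are functions $q_K$ satisfying (2.4). For $g\in\mathcal F_d$ and any allocation $\mathbf K$ of $M$ on $u$, with $|u|\le d$,*
$$M\,e_g(u)\le\mathbb E[W_{u,q_{\mathbf K}}\,g^2]\le C\sum_{w\subseteq u}e_g(w)\prod_{i\in w}K_i^m .\tag{6.3}$$

*Proof.* For $g\in\mathcal V^{(2)}$, extend each polynomial piece $g_{[j]}$ to $\mathbb R$. Let $\mathcal L_K(g)$ be the average over the pieces of $\mathbb E\,g_{[j]}(C_0\sqrt K\,U)$, where $U\sim N(0,1)$ and $C_0\ge1$. Then $\mathcal L_K(1)=1$. Since the degrees are at most $2m$, we also have $|\mathcal L_K(g)|\le CK^m\|g\|_\mu$.

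For $g\in\mathcal V$, equivalence of norms on polynomials of degree $m$ shows that $\mathcal L_K(g^2)$ is at least $cC_0^2K$ times the sum of the squared non-constant coefficients of all the pieces. As $g$ is continuous, this quadratic form vanishes only on constants. It therefore dominates a multiple of $\mathrm{Var}_\mu(g)$. For $C_0$ large, the representer $q_K\in\mathcal V^{(2)}$ of $\mathcal L_K$ satisfies (2.4).

The matrix $Q_K=(\mathcal L_K(\psi_l\psi_{l'}))_{0\le l,l'\le L}$ is positive semidefinite, with first entry 1 and norm at most $CK^m$. Hence, as quadratic forms,
$$\mathrm{diag}(0,K,\dots,K)\le Q_K\le C\,\mathrm{diag}(1,K^m,\dots,K^m).$$
Kronecker products preserve these inequalities. Write $g=\sum_{\mathrm{supp}\,\alpha\subseteq u}\psi_\alpha\,g_\alpha(\mathbf x_{-u})$. By (2.3), the middle term of (6.3) is the expectation of the form $\bigotimes_iQ_{K_i}$ evaluated at $(g_\alpha)$. When $\mathrm{supp}\,\alpha=u$ we have $g_\alpha=\partial_\alpha g$, which gives the lower bound. In general $g_\alpha=\int\partial_\alpha g\,d\mu^u$, so $\|g_\alpha\|\le C\|\partial_\alpha g\|$ by Lemma 1(i). This gives the upper bound. $\square$

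### 6.3 Proof of Theorem 1

The next lemma bounds the number of false alarms. It uses the chain rule, as in entropy proofs of Shearer's inequality.

**Lemma 3.** *Let $\mathcal U$ be a nonempty family of $k$-subsets of $[1:p]$, and let $e\ge0$ be a function on the subsets of $[1:p]$. There are $u\in\mathcal U$ and numbers $z_i\ge1$, $i\in u$, such that*
$$\prod_{i\in u}z_i=|\mathcal U|\qquad\text{and}\qquad\sum_{w\subseteq u}e(w)\prod_{i\in w}z_i\le2^k\sum_we(w).$$

*Proof.* Draw $u=\{I_1<\dots<I_k\}$ uniformly from $\mathcal U$. Let $z_{I_j}$ be the inverse of the conditional probability of the observed value of $I_j$ given $I_1,\dots,I_{j-1}$. The product of these numbers is $|\mathcal U|$.

For each $i$, the variable $z_{I_j}\mathbf 1\{I_j=i\}$ has conditional expectation at most 1 given the past. Fix a set of positions $J\subseteq[1:k]$ and values $(i_j)_{j\in J}$. Successive conditioning gives $\mathbb E\prod_{j\in J}z_{I_j}\mathbf 1\{I_j=i_j\}\le1$. Summing over the values,
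$$\mathbb E\Big[e(\{I_j:j\in J\})\prod_{j\in J}z_{I_j}\Big]\le\sum_we(w).$$
Sum over the $2^k$ sets $J$, and take an outcome that does not exceed the mean. $\square$

**Assertion (i).** If $\tau>c_0$, the output is $0$ and there is nothing to prove. By Lemma 1(iii), $\|f\|_{\ell^1}+\sum_\alpha|\theta_\alpha(f)|\le C$. Put $r=f-\hat f$. We show by induction that, at the start of round $\eta$,
$$\|\hat f\|_{\ell^1}\le C_1,\qquad\sum_we_r(w)\le C_1\eta,\qquad|\theta_\alpha(\hat f)|\le\eta/2\quad(\alpha\notin\mathcal A).\tag{6.4}$$
For $\eta=1$ this follows from Lemma 1(ii). The constants are chosen in the order $c_1,C_1,A_1,A_2,c_0$, where $c_1\le1/4$ appears below. Round $\eta$ will only need the tolerance $\tau_\eta$.

*Accuracy.* We have $(y-\hat f)^2\le(1+y^2)(1+\hat f^2)$. By (2.4), (6.2) and (6.4), the function defining $R(u,\mathbf K)$ is a query after division by $CM^m$. The functions $yW_{u,\psi_\alpha}$ and $\psi_\gamma$ are queries after division by $C$. Since $M^m\tau_\eta=c_0A_2^m\eta$, we can take $c_0$ so small that $|\hat R-R|\le\eta$ and all other errors are at most $c_1\eta$.

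Moreover $\mathbb EW_{u,q_{\mathbf K}}=1$, so $(\mathbf H_\varepsilon)$ gives
$$R(u,\mathbf K)=\mathbb E[W_{u,q_{\mathbf K}}r^2]-\|r\|^2 .\tag{6.5}$$

*Large coefficients are found.* Let $\alpha\notin\mathcal A$ with $|\theta_\alpha(f)|\ge\eta$. Then $\|\partial_\alpha r\|\ge|\theta_\alpha(r)|\ge\eta/2$. For $\gamma\preceq\alpha$ we have $\partial_\alpha r=\partial_{\alpha-\gamma}\partial_\gamma r$, so $\|\partial_\gamma r\|\ge c\eta$ by Lemma 1(i). By (6.3) and (6.5), every nonempty $u\subseteq\mathrm{supp}\,\alpha$ and every allocation satisfy
$$\hat R(u,\mathbf K)\ge(cA_2-C_1-1)\eta .$$
This exceeds $A_1\eta$ if $A_2$ is large, so the search reaches $\mathrm{supp}\,\alpha$.

The new set $\mathcal A$ therefore contains every $\alpha$ with $|\theta_\alpha(f)|\ge\eta$. All its elements satisfy $|\theta_\alpha(f)|\ge\eta/4$, whence $|\mathcal A|\le C/\eta$ and $\sum_{\mathcal A}|\hat\theta_\alpha|\le C$.

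*The induction continues.* By (2.2), $\|\hat\chi_\alpha-\chi_\alpha\|_{\ell^1}\le Cc_1\eta$. The new fit is thus $\hat f=\sum_{\mathcal A}\hat\theta_\alpha\chi_\alpha+g$, with $\sum_\alpha|\theta_\alpha(g)|\le Cc_1\eta\le\eta/4$ for $c_1$ small. The new residual satisfies
$$\sum_\alpha\theta_\alpha(r)^2\le2\Big(\eta\sum_\alpha|\theta_\alpha(f)|+|\mathcal A|\eta^2\Big)+2\eta^2\le C\eta .$$
These bounds do not involve $C_1$. With Lemma 1, they give (6.4) for $\eta/2$ if $C_1$ is large. After the last round, $\|r\|^2\le C_1\eta\le C\tau^{1/(m+1)}$.

*Few sets survive.* Suppose that $|\mathcal U_k|\ge(2^kM)^m$, and apply Lemma 3 with $e=e_r$. Round each $z_i^{1/m}$ down to a power of two. The product of these numbers is at least $M$. Lowering them further, we get an allocation of $M$ with $K_i^m\le z_i$. By (6.3), (6.4) and (6.5),
$$\hat R(u,\mathbf K)\le(C2^dC_1+1)\eta .$$
For $A_1$ large, this contradicts $u\in\mathcal U_k$. Hence $|\mathcal U_k|\le CM^m$.

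Each surviving set has at most $p$ extensions, and each extension has at most $(1+\log_2M)^d\le CM$ allocations. Round $\eta$ thus makes at most $Cp\eta^{-m-1}$ queries. Summing over the rounds gives $Cp/\tau$.

**Assertion (ii).** Given the previous rounds, all possible queries of round $\eta$ belong to a list of size $Cp^d/\eta$. By (6.2) and $(\mathbf H_\varepsilon)$, each has variance at most $C$. We answer them by medians of means on a fresh batch of $C\tau_\eta^{-2}\log(np/\delta)$ observations.

The batch sizes grow geometrically, so their sum is at most $n$ when $\tau=C'\sqrt{\log(np/\delta)/n}$ with $C'$ large. By a union bound, all answers are within their tolerance with probability $1-\delta$. The residuals are computed once per round, after which each query costs $O(n)$. As there are at most $Cp\sqrt n$ queries, (ii) follows.

Finally, by Hölder's inequality, approximate weights shift the expectation of each query by at most $C\tau$. It suffices to enlarge the tolerance by a constant factor. $\square$

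### 6.4 Proof of Theorem 2

We first construct the masking model algebraically. We then substitute random variables in it, and conclude by a correlation argument.

#### Symmetric functions

Take $m$ disjoint infinite families of indeterminates $(t_j)_{j\in N_b}$, $b\in[1:m]$. The power sums $S_{b,r}=\sum_{j\in N_b}t_j^r$, $r\ge1$, freely generate a real polynomial ring $\mathcal R$. Identities in $\mathcal R$ remain true when all but finitely many $t_j$ are set to zero.

We use the *generators* $T_{b,2}=S_{b,2}-1$ and $T_{b,r}=S_{b,r}$ for $r\ne2$, and call $r$ the degree of $T_{b,r}$. A *monomial* is a product of generators. It is *even* if all its generators have even degree. Two additive functions on monomials are defined by
$$\omega(T_{b,r})=\begin{cases}r-1,&r\text{ odd},\\ 1/2,&r=2,\\ r-2,&r\ge4\text{ even},\end{cases}\qquad\qquad\nu(T_{b,r})=r-2 .$$
The *weight* $\omega$ will control random sizes, and $\nu$ will control $\ell^1$ norms. Let $\mathcal R_{\ge g}$ and $\mathcal R_{>g}$ be the ideals spanned by the monomials of weight $\ge g$ and $>g$.

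Define a linear map $P\mapsto P^\sharp$ by removing repeated indices:
$$(S_{b_1,r_1}\cdots S_{b_k,r_k})^\sharp=\sum_{j_i\in N_{b_i},\ \text{all distinct}}t_{j_1}^{r_1}\cdots t_{j_k}^{r_k}.\tag{6.6}$$
If $P$ only involves generators of degree at most $m$, then $P^\sharp$ has degree at most $m$ in each $t_j$.

Let $\mathcal D_{b,r}$ be the derivation that sends $S_{b,r'}$ to $S_{b,r+r'}$ and annihilates the other families. Directly from (6.6),
$$(T_{b,r}P)^\sharp=T_{b,r}P^\sharp-(\mathcal D_{b,r}P)^\sharp,\tag{6.7}$$
$$P^\sharp=P^\sharp(t_{-j})+\sum_{r\ge1}t_j^r\,\Big(\frac{\partial P}{\partial T_{b,r}}\Big)^{\!\sharp}(t_{-j})\qquad(j\in N_b).\tag{6.8}$$

Let $\mathbb E_\pm$ be the average over independent sign changes of the $t_j$. It commutes with multiplication by even monomials. For a monomial $G$, $\mathbb E_\pm G^\sharp$ equals $G^\sharp$ if $G$ is even, and $0$ otherwise.

Choose an orthonormal basis $v_0,\dots,v_{m-1}$ of $\mathbb R^m$ with $v_0=m^{-1/2}(1,\dots,1)$. Put $\zeta_r=\sum_bv_r(b)T_{b,1}$ and $Z=\zeta_0$. The monic Hermite polynomials are denoted $He_k$.

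**Lemma 4.**

*(i) The map $\sharp$ is a bijection of each $\mathcal R_{\ge g}$, and $\mathbb E_\pm$ maps $\mathcal R_{\ge g}$ into itself.*

*(ii) If $G$ is an even monomial, then $(GP)^\sharp\equiv G\,P^\sharp$ modulo $\mathcal R_{>\omega(G)}$.*

*(iii) Modulo $\mathcal R_{>0}$, the map $\mathbb E_\pm$ acts as the expectation under which the $\zeta_r$ are independent standard Gaussian variables. Moreover $(Z^k)^\sharp\equiv He_k(Z)$, and $(\zeta_rZ^k)^\sharp\equiv\zeta_rHe_k(Z)$ for $r\ge1$.*

*Proof.* By inspection, the monomials of $S_{b,r+r'}$ have weight at least $\omega(T_{b,r})+\omega(T_{b,r'})$, and strictly more if $r$ is even. So $\mathcal D_{b,r}$ raises weights by at least $\omega(T_{b,r})$, and by strictly more if $r$ is even. It does not increase the number of factors.

By (6.7) and induction on the number of factors, $\sharp$ preserves $\mathcal R_{\ge g}$ and differs from the identity by terms with fewer factors. It is therefore bijective, and the action of $\mathbb E_\pm$ on the $G^\sharp$ completes (i). Applying (6.7) to each factor of $G$ gives (ii).

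The quotient $\mathcal R/\mathcal R_{>0}$ is the polynomial ring in the $T_{b,1}$. On it, $S_{b,2}\equiv1$ and (6.7) is the recursion for Hermite polynomials. Since $\mathbb E_\pm$ annihilates every non-constant Hermite product, it is the Gaussian expectation. Rotation invariance gives (iii). $\square$

#### The masking model

**Proposition 1.** *There is $P\in\mathcal R$ such that:*

*(a) $P$ only involves generators of degree at most $m$, and $P-Z\in\mathcal R_{>0}$;*

*(b) every monomial of $P$ has $\nu\ge-1$;*

*(c) for every $a\ge1$, $\mathbb E_\pm[(P^\sharp)^a]$ is a constant plus a combination of even monomials of weight at least $2m-a$.*

*Proof.* Let $\mathcal I$ be the set of $r\in[2:m-2]$ with $r\equiv m$ modulo 2. We start from
$$P=Z+\sum_{r\in\mathcal I}\zeta_r\sum_bT_{b,r}$$
and add finitely many corrections. Throughout, $F=P^\sharp$. We maintain (a), (b) and two parity properties. First, each monomial of $P$ contains a generator of odd degree. Second, if $m$ is even, then $F$ changes sign when all the $t_j$ do.

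Consider the formal series $\Psi(F)=\log\mathbb E_\pm e^{\lambda F}$, expanded on the terms $\lambda^aG^\sharp$ with $G$ an even monomial. By Lemma 4, the part with $G=1$ is $\lambda^2/2$. By the parity properties, only $a\ge2$ occurs, and only even $a$ when $m$ is even.

Call a term *visible* if $G\ne1$ and $a+\omega(G)<2m$. There are finitely many such pairs $(a,G)$. It suffices to remove all visible terms, because (c) then follows by exponentiation. We use the identity
$$\Psi(F+\Delta)-\Psi(F)=\lambda\int_0^1\frac{\mathbb E_\pm[\Delta\,e^{\lambda(F+z\Delta)}]}{\mathbb E_\pm[e^{\lambda(F+z\Delta)}]}\,dz .\tag{6.9}$$

*First stage: generators of degree at most $m$.* This stage is a normalization of Cornish–Fisher type. Among the visible terms $c\lambda^aG^\sharp$ whose generators all have degree at most $m$, take one with least $\omega(G)$. Add $-c\,GZ^{a-1}$ to $P$.

For a standard Gaussian $Z$, we have $\mathbb E[He_{a-1}(Z)e^{\lambda Z}]=\lambda^{a-1}e^{\lambda^2/2}$. By Lemma 4 and (6.9), $\Psi$ therefore changes by $-c\lambda^aG^\sharp$ modulo $\mathcal R_{>\omega(G)}$. The chosen term disappears, and only terms of larger weight are otherwise affected. So this stage terminates.

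Property (a) and the parity properties are preserved. To check (b), we show that every term $\lambda^aG^\sharp$ of $\Psi(F)$ satisfies
$$\nu(G)\ge a-2 .\tag{6.10}$$
For a sum of the form (6.6), $\nu$ is the total degree minus twice the number of indices. Passing between $S_{b,2}$ and $T_{b,2}$ does not affect $\nu$. The coefficient of $\lambda^a$ is a combination of joint cumulants of $a$ such sums, each with $\nu\ge-1$.

Group the index tuples according to their pattern of coincidences. By independence of the signs, a pattern contributes only if it connects the $a$ sums, which lowers the number of indices by at least $a-1$. Its contribution is then a multiple of a sum (6.6) with $\nu\ge-a+2(a-1)$. This proves (6.10), and hence $\nu(GZ^{a-1})\ge-1$.

*Second stage: a generator of degree above $m$.* Each remaining visible term contains some $T_{b,r}$ with $r>m$. If $m\le2$ there is no such term, so assume $m\ge3$.

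For even $r\ge m$, we have $(T_{b,r}G)^\sharp=\sum_{j\in N_b}t_j^rG^\sharp(t_{-j})$. We can therefore write
$$\Psi(F)=\frac{\lambda^2}2+\sum_b\sum_{j\in N_b}\Theta_b(t_j;t_{-j})+(\text{terms with }a+\omega\ge2m).\tag{6.11}$$
Here $\Theta_b$ is a combination of *marked terms* $\lambda^at^rG^\sharp$, with $a\ge2$, $r\ge m$ even, and $G$ an even monomial, possibly equal to 1. When $m$ is even, $a$ is even. We maintain such a representation. A marked term is called visible if
$$a+r-2+\omega(G)<2m .\tag{6.12}$$

Among the visible marked terms of all the $\Theta_b$, take $c\lambda^at^rG^\sharp$ in $\Theta_b$ with least $\omega(G)$, and then with least $r$. Add $-c\,T_{b,m}G\Lambda$ to $P$, where
$$\Lambda=\begin{cases}Z^{a-1},&r=m,\\ \sqrt m\,Z^{a-2},&r=m+1,\\ \zeta_{r-m}Z^{a-2},&r\ge m+2 .\end{cases}$$
In the last case $r-m\in\mathcal I$, because (6.12) forces $r\le2m-2$.

We check that this correction is allowed. By (6.12), a generator of $G$ of degree $r'\ge4$ satisfies $r+r'<2m+2$. Both degrees are even, so $r'\le2m-r\le m$. Since $\omega(T_{b,m})>0$, property (a) is preserved. Next, (6.12) gives $a\le2m+1-r$. Hence $a\le m$, where for $r=m$ we use that $a$ and $m$ are even. Therefore
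$$\nu(T_{b,m}G\Lambda)\ge(m-2)-(a-1)\ge-1,$$
which is (b). The parity properties are immediate in each of the three cases.

The increment of $F$ is $\Delta=-c\sum_{j\in N_b}t_j^m(G\Lambda)^\sharp(t_{-j})$. We insert this sum in the prefactor of (6.9), and add its $j$-th term to $\Theta_b(t_j;t_{-j})$. The added expression is even in $t=t_j$ and divisible by $t^m$. It has no term in $\lambda^1$, and it is even in $\lambda$ if $m$ is even. So (6.11) persists.

It remains to compute the leading part of this expression. By (6.8), modulo $t^m$ and modulo $\mathcal R_{>0}$ in the variables $t_{-j}$,
$$F+z\Delta\equiv\Phi(t):=Z+\frac t{\sqrt m}+\sum_{k\in\mathcal I}t^k\zeta_k+\sum_{k=2}^{m-1}t^kP_k(Z),$$
where the polynomials $P_k$ come from the first stage. The second-stage corrections do not appear: each keeps its factor $T_{b',m}$, of positive weight, unless it contributes $t^m$.

Let $\epsilon$ be a uniform random sign. By Lemma 4, modulo $t^{2m}$ and $\mathcal R_{>\omega(G)}$, the expression added to $\Theta_b$ is
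$$-c\,\lambda\,G^\sharp\;\frac{\mathbb E\big[(\epsilon t)^m\,\Lambda^\sharp\,e^{\lambda\Phi(\epsilon t)}\big]}{\mathbb E\big[e^{\lambda\Phi(\epsilon t)}\big]},$$
where the $\zeta_k$ are independent standard Gaussian variables. In each case the ratio is $\lambda^{a-1}t^r+O(t^{r+1})$:

- if $r=m$, replace $\Phi$ by $Z$;
- if $r=m+1$, then $m$ is odd, so the term in $t^m$ averages to zero, and the next one comes from $\lambda\epsilon t/\sqrt m$;
- if $r\ge m+2$, Gaussian integration by parts in $\zeta_{r-m}$ produces the factor $\lambda(\epsilon t)^{r-m}$.

The chosen marked term therefore disappears. All other changes concern marked terms with larger $\omega(G)$, or with the same $G$ and larger $r$. Finitely many marked terms satisfy (6.12), so this stage terminates as well. Then (6.11) contains no visible term. $\square$

#### Substitution of products of inputs

Let $D_m$ be the largest number of factors in a monomial of $P$. Put $k=2A+4$, let $s$ be a large integer, and put $h=s^{-1/2}$.

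Split a set $J\subseteq[1:p]$ of size $kms$ into $ms$ consecutive blocks of size $k$, and assign $s$ blocks to each family. For block $j$, let $w_j$ be the product of its standardized inputs. The $w_j$ are i.i.d. and symmetric, with unit variance and finite moments. Substitute $t_j=hw_j$, set the other indeterminates to zero, and define
$$f_J=c_2\,h\,P^\sharp .$$

**Lemma 5.** *For $c_2$ small enough and $s$ large enough, $f_J$ satisfies $(\mathbf H_s)$, and $\|f_J\|_q\le C_qh$ for every finite $q$. If $|J\cap J'|<k$, then $\|f_J-f_{J'}\|\ge c_2h$ and*
$$|\mathrm{Cov}(f_J^a,f_{J'}^a)|\le C\,h^{4m+4},\qquad1\le a\le2m+1 .\tag{6.13}$$

*Proof.* By (a), $f_J$ has degree at most $m$ in each input, and each of its terms involves at most $kD_m\le d$ inputs. As a polynomial in the $w_j$, a sum (6.6) has $\ell^1$ norm at most $h^{\nu}$. By (b), $\|f_J\|_{\ell^1}\le Cc_2$. Since $\phi_\alpha=\psi_\alpha$ for independent inputs, $(\mathbf H_s)$ follows.

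In every $L^q$, the generator $T_{b,r}$ is $O(h^{r-1})$ if $r$ is odd or $r=2$, being a centered sum. It is $O(h^{r-2})$ otherwise. Hence $P^\sharp=Z+O(h^{1/2})$ in every $L^q$, which gives the moment bound. If $|J\cap J'|<k$, the two sets share no block. Their variables $Z$ are then orthonormal, which gives the separation.

Let $I=J\cap J'$. Every block of $J$ has an input outside $I$, whose sign can be changed without affecting $\mathbf X_I$ or the law of $\mathbf X$. Therefore
$$\mathbb E[f_J^a\mid\mathbf X_I]=\mathbb E[\mathbb E_\pm f_J^a\mid\mathbf X_I].$$
By (c), $\mathbb E_\pm f_J^a$ is a constant plus a fixed combination of terms $h^aG$, with $G$ even and $a+\omega(G)\ge2m$. Suppose that $G$ has $l$ factors of degree 2, and that its other factors have total weight $g$.

Set to zero the $t_j$ of the fewer than $k$ blocks that meet $I$. This changes each $T_{b,r}$ by $O(h^r)$. So it changes $h^aG$, in $L^2$, by $O(h^{a+g+2})$ if $l=0$, and by $O(h^{a+g+l+1})$ if $l\ge1$. Since $a+g$ is an integer and $a+g+l/2\ge2m$, both exponents are at least $2m+2$.

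Thus $\mathbb E_\pm f_J^a$ is within $Ch^{2m+2}$ of a variable independent of $\mathbf X_I$, and
$$\big\|\mathbb E[f_J^a\mid\mathbf X_I]-\mathbb Ef_J^a\big\|\le Ch^{2m+2}.$$
The same holds for $J'$. As $f_J$ and $f_{J'}$ are independent given $\mathbf X_I$, (6.13) follows. $\square$

#### End of the proof

The remaining argument is the usual one for statistical queries (Kearns (1998), Feldman et al. (2017)). Take $s=\lceil C_2\tau^{-1/(m+1)}\rceil$ with $C_2$ large, so that $h^{2m+2}\le\tau/C_2$.

Let $\mathcal J$ be a maximal family of sets of size $kms$ whose pairwise intersections have fewer than $k$ elements. A given set meets at most a proportion $((kms)^2/p)^k$ of all such sets in $k$ or more points. Since $s^2\le C/\tau\le C\sqrt p$, maximality gives
$$|\mathcal J|\ge c\,p^{k/2}=c\,p^{A+2}.$$

Let $\xi$ be a query with envelope $g$, and let $\varphi$ be the standard Gaussian density. Taylor's formula gives
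$$\int(1+y^2)\Big|\varphi(y-z)-\varphi(y)\sum_{a=0}^{2m+1}\frac{z^a}{a!}He_a(y)\Big|\,dy\le C|z|^{2m+2}(1+z^2).$$
Put $\xi_a(\mathbf x)=\frac1{a!}\int\xi(\mathbf x,y)He_a(y)\varphi(y)\,dy$, so that $\|\xi_a\|\le C$. By the Cauchy–Schwarz inequality and Lemma 5, under the model $f_J$,
$$\mathbb E\,\xi(\mathbf X,Y)=\sum_{a=0}^{2m+1}\mathbb E\xi_a\;\mathbb Ef_J^a+\sum_{a=1}^{2m+1}\mathrm{Cov}(\xi_a,f_J^a)+O(h^{2m+2}).$$
The first sum does not depend on $J$. We call it the *default answer*. The remainder is at most $\tau/2$ when $C_2$ is large.

Fix $a$, and suppose that $|\mathrm{Cov}(\xi_a,f_J^a)|>\tau/(4m+2)$ for $N$ sets $J\in\mathcal J$. Add these covariances with suitable signs. The Cauchy–Schwarz inequality and (6.13) give
$$N^2\tau^2\le C\,(N+N^2h^{4m+4}).$$
For $C_2$ large, this yields $N\le C\tau^{-2}\le Cp$. The default answer is therefore valid for all but $Cp$ sets $J$.

Let the oracle give the default answer whenever it is valid, and the exact value otherwise. Fix the internal randomness of the procedure, and run it on default answers. For all but $Cp^{A+1}$ sets $J$, this run coincides with the true one. By Lemma 5, its output is at distance less than $c_2h/2$ from at most one $f_J$.

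Hence the error is below $c_2h/2$ for at most a proportion $C/p$ of $\mathcal J$. This proportion is at most $1/2$ for $p\ge p_0$. Averaging over the internal randomness, we find a set $J$ for which
$$\|\hat f-f_J\|^2\ge\frac{c_2^2}{4s}\ge c\,\tau^{1/(m+1)}$$
with probability at least $1/2$. $\square$
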